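# Lower Bounds for Lewis Weights via Ladder Matrices and Exact Phase Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song [Son26] computes an $\epsilon$-estimate of the $\ell_p$-Lewis weights of a matrix with $m$ rows in $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ rounds of exact leverage-score queries. Only the second term is accelerated. We prove lower bounds on the first term, all of which hold at constant accuracy.

Call an algorithm *symmetric* if it treats rows with identical histories identically. Symmetric algorithms need $\Omega(p\log m/\log p)$ rounds whenever $p_0\le p=O(\log m)$, where $p_0$ is an absolute constant. For the smaller class of *homogeneous* algorithms, the same bound holds for all $p\ge p_0$ and $m\ge p^{13}$. Song's algorithm lies in both classes. Within either class, and in the stated range, its first term is therefore optimal up to a factor $O(\log p)$.

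For arbitrary deterministic algorithms, we show that more than $p$ rounds are needed whenever $4\le p\le c\log m/\log\log m$. For fixed $p>2$ and a range of very tall matrices, we determine the deterministic complexity together with its leading constant: it is $(1+o(1))\log\log m/\log\frac{p}{p-2}$.

## 1 Introduction

The $\ell_p$-Lewis weights [Lew78] of an $m\times n$ matrix are the fixed point of a map defined by leverage scores. Cohen and Peng [CP15] used them for $\ell_p$ row sampling and gave a contractive iteration for $p<4$. Large exponents also matter: the barrier of Lee and Sidford [LS19] uses $p=\Theta(\log m)$. The usual measure of cost is the number of rounds in which an algorithm rescales the rows and reads all their leverage scores.

For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford [FLPS22] obtained a round bound cubic in $p$, and Gribling, Sidford, and Zhang [GSZ26] made it quadratic. Song [Son26] split the computation into two phases. An entrance phase of $O(p\log(mp))$ rounds reaches a neighborhood of the solution, and an accelerated phase then gains each digit in $O(\sqrt p)$ rounds. Padmanabhan [Pad26] subsequently showed that the plain fixed-point iteration contracts the KL divergence by the factor $1-2/p$. Chu and Li [CL26] gave a bound that is doubly logarithmic in $m$ for fixed $n$. All of these bounds are at least linear in $p$, even at constant accuracy. This raises the question of whether the entrance phase can be accelerated too.

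We are not aware of a published lower bound for this question. Lower bounds for relatively smooth optimization [DTdB22, AO26] use worst-case objectives that need not come from a matrix. For the related John ellipsoid problem, Li, Yu, Jiang, Gao, and Han [LYJ+26] prove a lower bound for one averaging rule and leave oracle lower bounds open.

### 1.1 Our results

Table 1: Round bounds for $\ell_p$-Lewis weights. The lower bounds hold for $\epsilon=1/2$.

| Year | Authors | Reference | Bound | Scope |
|---|---|---|---|---|
| 2022 | Fazel, Lee, Padmanabhan, and Sidford | [FLPS22] | $O(p^3\log(mp/\epsilon))$ | $p\ge4$ |
| 2026 | Gribling, Sidford, and Zhang | [GSZ26] | $O(p^2\log(mp/\epsilon))$ | $p\ge4$ |
| 2026 | Song | [Son26] | $O(p\log(mp)+\sqrt p\log(1/\epsilon))$ | $p\ge4$ |
| 2026 | Padmanabhan | [Pad26] | $O(p\log(mp/\epsilon))$ | $p>2$ |
| 2026 | Chu and Li | [CL26] | $O(p\log(np\log m/\epsilon))$ | $p>2$ |
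| 2027 | This paper | Theorem 1.1 | $\Omega(p\log m/\log p)$ | symmetric, $p_0\le p=O(\log m)$ |
| 2027 | This paper | Theorem 1.2 | $\Omega(p\log m/\log p)$ | homogeneous, $p\ge p_0$, $m\ge p^{13}$ |
| 2027 | This paper | Theorem 1.3 | more than $p$ | deterministic, $p\ge4$, $m\ge p^{Cp}$ |

A *symmetric* algorithm gives the same weight, and the same output, to any two rows that the oracle has not yet distinguished. It may otherwise compute anything. In particular, it may use momentum, line search, a homotopy in $p$, or randomness shared by the rows. The iterations in [CP15, GSZ26, Son26, Pad26] are symmetric.

**Theorem 1.1** (Symmetric algorithms, informal version of Theorem 4.4)**.** *There is an absolute constant $p_0$ such that, for $p_0\le p=O(\log m)$ and large $m$, there is an explicit matrix with $m$ rows on which every symmetric algorithm needs*
$$\Omega(p\log m/\log p)$$
*rounds to approximate the $\ell_p$-Lewis weights, even within a factor $2^{p/5}$.*

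At the Lee–Sidford exponent, this gives $\Omega(\log^2m/\log\log m)$ rounds, against an upper bound of $O(\log^2m)$.

Both phases of Song's algorithm have a further property. Up to an additive constant, each query is a homogeneous function of degree $(p-2)/2$ of the quadratic forms observed so far. For such *homogeneous* algorithms (Definition 3.5), matrices of size polynomial in $p$ are already hard.

**Theorem 1.2** (Homogeneous algorithms, informal version of Theorem 4.5)**.** *For homogeneous algorithms, the bound $\Omega(p\log m/\log p)$ holds for all $p\ge p_0$ and $m\ge p^{13}$.*

Our last result places no restriction on the form of the queries.

**Theorem 1.3** (Deterministic algorithms, informal version of Theorem 5.2 and Corollary 5.3)**.** *Let $p>2$. A deterministic algorithm that makes $T$ queries to matrices with $m$ rows and $n=2T+4$ columns has worst-case approximation factor at least*
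$$m^{(1-2/p)^T/2}\cdot n^{-O(p)}.$$
*Hence a $2$-approximation needs more than $p$ rounds if $p\ge4$ and $m\ge p^{Cp}$. For fixed $p>2$ and matrices with at most $n$ columns, where $p\log\log m+4\le n\le(\log m)^{o(1)}$, the deterministic complexity of $2$-approximation is $(1+o(1))\log\log m/\log\frac p{p-2}$.*

The upper bound in the last statement follows from [Pad26]. On such matrices, no deterministic method improves on the contraction rate $1-2/p$ of the plain iteration.

Several gaps remain. Theorems 1.1 and 1.2 are a factor $\log p$ below the upper bound, and we do not prove them for arbitrary algorithms. Theorem 1.3 does not cover randomized algorithms. We make no claim about the term $\sqrt p\log(1/\epsilon)$.

## 2 Technique Overview

**Diagonal dynamics.** We repeat each row with Hadamard sign patterns. A symmetric algorithm cannot separate these copies, so every Gram matrix it produces is diagonal. It then suffices to track which rows and columns have been distinguished. This is the classical indistinguishability method for anonymous networks [Ang80].

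**Ladders.** A ladder has $k$ groups of columns, called rungs, followed by a low group and a high group. Its row types have geometrically decreasing multiplicities, a device also used in distributed lower bounds [KMW16]. Identifying one row type exposes only the next rung, which exposes only the next row type (Lemma 4.6). Multiplicities fall by a factor $O(k)$ per rung, but the Lewis ellipsoid responds only to their $(2/p)$th power. A constant range of scales therefore accommodates $k=\Theta(p/\log p)$ rungs.

**Regenerating the gap.** A constant gap between the low and high groups of one ladder makes the most numerous rows of the next ladder negligible at the optimum. It also makes the last row type of that ladder active, which recreates the gap (Lemma 4.7). Each ladder needs to be only a constant factor smaller than its predecessor, so we can chain $\Theta(\log m)$ of them. For homogeneous algorithms, we can also merge repeated rows (Lemma 4.8).

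**Exact phase balancing.** A general algorithm can single out rows and use weights of unbounded range. Against it we use a resisting oracle, in the sense of [NY83], that fixes two columns per query. For the remaining columns it fixes only the squared norm of each row. The difficulty is to realize all answers exactly by one matrix. Lemma 5.4 first reduces the unfixed part of a few rows, so that no row dominates a constraint. Lemma 5.5 then solves the constraints exactly by choosing one complex phase per row.

## 3 Preliminaries

Logarithms are natural, and $[m]:=\{1,\dots,m\}$. Products, powers, and inequalities of vectors are coordinatewise. The rows of $A$ are $a_i^\top$. We call $A$ *non-degenerate* if it has full column rank and no zero row. For $p>2$, put
$$\beta:=\frac{p-2}2,\qquad\gamma:=\frac p2,\qquad\theta:=\frac\beta\gamma=1-\frac2p.$$
For $v\in\mathbb R^m_{>0}$, let $q_i(v):=a_i^\top(A^\top\mathrm{Diag}(v)A)^{-1}a_i$.

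**Definition 3.1** (Lewis weights and approximations)**.** *The $\ell_p$-Lewis weights of a non-degenerate matrix $A$ form the unique positive vector $\sigma$ with $\sigma=\sigma^\theta q(\sigma^\theta)$. For $\kappa\ge1$, a vector $\widehat w$ is a $\kappa$-approximation if $\sigma/\kappa\le\widehat w\le\kappa\sigma$.*

An $\epsilon$-estimate satisfies $(1-\epsilon)\sigma\le\widehat w\le(1+\epsilon)\sigma$. For $\epsilon\le1/2$, it is a $2$-approximation.

**Fact 3.2** ([CP15]; see also [GSZ26, Lemma 8])**.** *For $p>2$ and non-degenerate $A$, exactly one matrix $M_*\succ0$ satisfies*
$$M_*^{-1}=\sum_{i=1}^m(a_i^\top M_*a_i)^\beta a_ia_i^\top.\tag{1}$$
*Moreover, $\sigma_i=(a_i^\top M_*a_i)^\gamma\le1$ and $\sum_i\sigma_i=n$.*

**Definition 3.3** (Oracle model [Son26, Definition 3.4])**.** *The algorithm knows $m,n,p$. In round $t$, it chooses $v^t\in\mathbb R^m_{>0}$ and receives the exact vector $v^tq(v^t)$, or equivalently $q(v^t)$. Only rounds are counted. Our lower bounds allow arbitrary computation between rounds.*

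**Definition 3.4** (Symmetric algorithms)**.** *Rows $i,i'$ are twins after $t$ rounds if $v^s_i=v^s_{i'}$ and $q_i(v^s)=q_{i'}(v^s)$ for all $s\le t$. Initially, all rows are twins. An algorithm is symmetric if, in every run, each query and the final output take equal values on rows that are twins at that time.*

**Definition 3.5** (Homogeneous algorithms)**.** *An algorithm is homogeneous if, in every run, its queries and output have the form*
$$v^t_i=c_t+\psi_t(q_i(v^1),\dots,q_i(v^{t-1})),\qquad\widehat w_i=\psi(q_i(v^1),\dots,q_i(v^T)).$$
*Here $c_t\in\mathbb R$, $\psi_1=0$, each $\psi_t$ is positively homogeneous of degree $\beta$, and $\psi$ is positively homogeneous of degree $\gamma$. These constants and functions may be chosen adaptively or at random, but may not depend on $i$.*

Every homogeneous algorithm is symmetric. Algorithm 1 of [Son26] is homogeneous. Its entrance phase iterates $v\leftarrow(1-1/p)v+q(v)^\beta/p$ from the all-ones vector. Its second phase starts at a vector $u=q(v)^\beta$. That phase uses convex combinations, clipping to $[u/2,2u]$, and $\beta$th powers of positive parts of expressions of degree one. Each of these operations produces an expression of degree $\beta$. The output is $q(v)^\gamma$ for the last query $v$.

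## 4 Ladder matrices

Subsection 4.1 defines the hard matrices, and Subsection 4.2 derives the two lower bounds from three lemmas. Subsections 4.3–4.5 prove those lemmas.

### 4.1 Construction

**Definition 4.1** (Ladder parameters)**.** *Let $k,G\ge1$ be integers, put $K:=1000k$, and assume*
$$4K^k\le e^{\beta/40}.\tag{2}$$
*Define $\lambda_t:=K^{k-t}$ for $0\le t\le k$ and $\mu_j:=\sum_{t=j-1}^k\lambda_t$ for $1\le j\le k+1$. Put $\Lambda:=\mu_1\le2K^k$. For $0\le t\le k+1$ and $1\le j\le k+2$, let*
$$\ell_{t,j}:=\begin{cases}\mu_t,&j=t,\\ \lambda_t,&j\ge t+2,\\ 0,&\text{otherwise.}\end{cases}$$

Eq. (2) forces $\beta>300$. By the choice of $\mu_j$,
$$\sum_{t=0}^{k+1}\ell_{t,j}=\Lambda\qquad\text{for every }j.\tag{3}$$

**Definition 4.2** (Ladder matrix)**.** *The columns form layers $g=0,\dots,G$. With $d_g:=1000^{G-g}$, layer $g$ has $n_g:=101kd_g$ columns, divided into the following groups:*

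- *the rungs $\mathcal C_{g,1},\dots,\mathcal C_{g,k}$, each of size $d_g$;*
- *the low group $\mathcal C_{g,k+1}$ and the high group $\mathcal C_{g,k+2}$, each of size $50kd_g$.*

*Let $n:=\sum_gn_g$, and let $H$ be the power of two in $[n,2n)$. Put*
$$S_{g,t}:=\sum_j|\mathcal C_{g,j}|\,\ell_{t,j},\qquad\zeta:=\frac{S_{g,0}}{n_g\Lambda}=\Big(1-\frac1{101k}\Big)\frac{\lambda_0}\Lambda\in\Big(\frac12,1\Big),\qquad W:=1.05^\beta H\Lambda.$$

***Ladder rows.*** *For $1\le g\le G$ and $0\le t\le k+1$, there are $5HS_{g,t}$ rows of type $(g,t)$, supported on layers $g-1$ and $g$. In each column of $\mathcal C_{g,j}$, their squared entry is $\ell_{t,j}/(5S_{g,t})$. In layer $g-1$, their squared entries are $1/n_{g-1}$ times the following numbers.*

| | rung column | low column | high column |
|---|---|---|---|
| $t=0$ | $1$ | $1/\zeta$ | $2-1/\zeta$ |
| $t\ge1$ | $1$ | $0$ | $2$ |

*Each type consists of $5S_{g,t}$ identical batches of $H$ rows. The signs in a batch are the first $n$ columns of an $H\times H$ Hadamard matrix.*

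***Anchors.*** *Each column $h$ has one anchor row $W^{1/p}e_h^\top$. For the low columns of layer $0$, this row is multiplied by $\sqrt2$. The anchors of one group form one type.*

The anchors make the matrix non-degenerate. Eq. (3) gives $\sum_tS_{g,t}=n_g\Lambda$, so
$$n\le102k\cdot1000^G,\qquad\text{number of rows}\le21n^2K^k.\tag{4}$$

The *mass* of a row on a set of columns is the sum of its squared entries there. The *load* of a set of rows on a column is defined in the same way. The definition has the following consequences.

- **(P1)** A row of type $(g,t)$ has mass $1/5$ on layer $g$ and mass $1$ on layer $g-1$.
- **(P2)** Type $(g,t)$ has load $H\ell_{t,j}$ on each column of $\mathcal C_{g,j}$.
- **(P3)** The types $(g,0),\dots,(g,k+1)$ together have the same load on every column of layer $g-1$. Indeed, type $(g,0)$ is a $\zeta$ fraction of these rows, so each column of the table averages to $1$.
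- **(P4)** If $v$ is constant on each type, then $A^\top\mathrm{Diag}(v)A$ is diagonal, and its diagonal is constant on each group.

The next definition describes what may have been distinguished after $s$ rounds.

**Definition 4.3** (Regular vectors)**.** *For $s\ge0$, put $r_g(s):=s-(g-1)(k+1)$.*

*A vector indexed by columns is $s$-regular if it is constant on each group and, for each $g$, takes one value on all groups $\mathcal C_{g,j}$ with $j>r_g(s)$.*

*A vector indexed by rows is $s$-regular if it is constant on each type and, for each $g$, takes one value on the anchors of those groups and one value on all ladder types $(g,t)$ with $t>r_g(s)$.*

An $s$-regular vector is also $(s+1)$-regular. Applying one function coordinatewise to $s$-regular vectors gives an $s$-regular vector.

### 4.2 Main theorems

**Theorem 4.4** (Formal version of Theorem 1.1)**.** *There are absolute constants $c,p_0,m_0>0$ with the following property. Let $p\ge p_0$, $m\ge m_0$, and $\bar p:=\min\{p,\log m\}$. There is a non-degenerate matrix with $m$ rows on which no run of a symmetric algorithm outputs a $2^{p/5}$-approximation in fewer than*
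$$c\,\bar p\log m/\log\bar p$$
*rounds.*

*Proof.* Set $k:=\lfloor\bar p/(100\log\bar p)\rfloor$ and $G:=\lfloor\log m/(4\log1000)\rfloor$. For large $p_0$ and $m_0$, we have $K\le\bar p$. Hence $K^k\le e^{\bar p/100}$, and Eq. (2) holds. By Eq. (4), the ladder matrix has at most $21(102k)^2m^{0.51}<m$ rows.

To reach exactly $m$ rows, take the direct sum with an all-ones column. This adds one type and one group, which do not interact with the others.

We claim that $v^t$ is $(t-1)$-regular and $q(v^t)$ is $t$-regular. The first query is constant, so it is $0$-regular. If $v^t$ is $(t-1)$-regular, then Lemma 4.6-(a) shows that the inverse Gram matrix is diagonal with a $t$-regular diagonal. Lemma 4.6-(b) then shows that $q(v^t)$ is $t$-regular. By symmetry, the next query or the output is a coordinatewise function of the earlier queries and answers. It is therefore $t$-regular, which proves the claim.

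Suppose that the run stops after $T<G(k+1)$ rounds. Then $r_G(T)\le k$, so the low and high anchors of layer $G$ receive the same output. By Lemma 4.7, their Lewis weights differ by a factor of at least $2^{\gamma-1}$. A $\kappa$-approximation must then have $\kappa\ge2^{(p-2)/4}>2^{p/5}$. Finally, $G(k+1)=\Omega(\bar p\log m/\log\bar p)$. □

**Theorem 4.5** (Formal version of Theorem 1.2)**.** *There are absolute constants $c,p_0>0$ with the following property. For $p\ge p_0$ and $m\ge p^{13}$, there is a non-degenerate matrix with $m$ rows on which no run of a homogeneous algorithm outputs a $2^{p/5}$-approximation in fewer than $c\,p\log m/\log p$ rounds.*

*Proof.* Let $A$ be the ladder matrix with $k:=\lfloor p/(100\log p)\rfloor$ and $G:=\lfloor\log m/(12\log1000)\rfloor$. Eq. (2) holds as before. Eq. (4) gives $n\le pm^{1/12}$, so $2n^6\le m$. We run the algorithm on the matrix $\widetilde A$ from Lemma 4.8.

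We show by induction that the inverse Gram matrix in round $t$ is $\mathrm{Diag}(y^t)$ for a $t$-regular vector $y^t$. If this holds in earlier rounds, then query $t$ gives a row $a$ the weight $c_t+\varphi_t(a)$, where
$$\varphi_t(a):=\psi_t(a^\top\mathrm{Diag}(y^1)a,\dots,a^\top\mathrm{Diag}(y^{t-1})a).$$
This function is homogeneous of degree $p-2$. By Lemma 4.8, the Gram matrix equals
$$c_tn^4I+\sum_i\varphi_t(a_i)a_ia_i^\top,$$
where the sum is over the rows of $A$. Lemma 4.6-(b) shows that $(\varphi_t(a_i))_i$ is $(t-1)$-regular, and Lemma 4.6-(a) completes the induction.

In the same way, after $T<G(k+1)$ rounds, the output on a row $a$ is $\varphi(a)$ for a function $\varphi$ that is homogeneous of degree $p$. This function agrees on the low and high anchors of layer $G$ in $A$.

Lemma 4.8-(b) and Eq. (1) show that $A$ and $\widetilde A$ have the same matrix $M_*$. Thus, a piece $\pi^{1/p}a_i$ of an anchor $a_i$ has Lewis weight $\pi\sigma_i$ and receives the output $\pi\varphi(a_i)$. The ratio of the two does not depend on $\pi$, so Lemma 4.7 again gives $\kappa>2^{p/5}$. □

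### 4.3 One rung per round

The next lemma follows the information through the two halves of an oracle call.

**Lemma 4.6** (Propagation)**.** *Let $A$ be the ladder matrix, and let $s\ge0$.*

*(a) If a real vector $v$ is $s$-regular, then $A^\top\mathrm{Diag}(v)A$ is diagonal, and its diagonal is $(s+1)$-regular.*

*(b) If $y$ is $s$-regular, then $(a_i^\top\mathrm{Diag}(y)a_i)_i$ is $s$-regular.*

*Proof.* Constancy on groups and types follows from (P4) and the construction. Fix $g$, and put $r:=r_g(s)$. The remaining conditions are vacuous unless $r\le k$. We therefore assume $r\le k$, which implies $g\ge1$.

**Proof of part (a).** Consider the columns of the groups $\mathcal C_{g,j}$ with $j\ge r+2$. Their anchors have equal norms and equal weights. If $g<G$, then $r_{g+1}(s)<0$, so all types $(g+1,t)$ have one weight. By (P3), these rows contribute equally to all the columns under consideration.

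Let $v_t$ be the weight of type $(g,t)$, and let $u$ be the common value for $t>r$. By (P2), these types contribute $H$ times
$$\sum_tv_t\ell_{t,j}=u\Lambda+\sum_{0\le t\le r}(v_t-u)\ell_{t,j}=u\Lambda+\sum_{0\le t\le r}(v_t-u)\lambda_t.$$
The first step uses Eq. (3), and the second uses $j\ge t+2$. The result does not depend on $j$.

**Proof of part (b).** The claim for anchors is immediate. Within layer $g$, a type $(g,t)$ with $t>r$ is supported on groups $j\ge t>r$, where $y$ is constant. By (P1), layer $g$ contributes equally to all these types.

It remains to consider layer $g-1$. If $r\ge0$, then the types in question have $t\ge1$, so their squared entries in that layer coincide. If $r<0$, then $r_{g-1}(s)\le k$, so $y$ agrees on the low and high groups of that layer. All types have the same total mass on these two groups, and the same squared entries on the rungs. In both cases, the contributions are equal. □

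### 4.4 The gap at the optimum

Although the algorithm learns slowly, the gap planted in layer $0$ reaches the last layer without decaying.

**Lemma 4.7** (Persistent gap)**.** *In every layer of the ladder matrix, the low anchors have Lewis weight at most $2^{-\gamma}$, and the high anchors have Lewis weight at least $1/2$.*

*Proof.* Minimize $-\log\det M+\frac1\gamma\sum_i(a_i^\top Ma_i)^\gamma$ over positive diagonal matrices that are constant on each group. The anchors ensure that a minimizer exists. By (P4), the gradient at this point is also diagonal and constant on each group, so it vanishes. By Fact 3.2, the minimizer is $M_*$.

Write $M_*=W^{-1/\gamma}\mathrm{Diag}(y)$, and let $y_{g,j}$ be the value of $y$ on $\mathcal C_{g,j}$. For a row $a$ of type $(g,t)$, define
$$x_{g,t}:=a^\top\mathrm{Diag}(y)a,\qquad u_{g,t}:=\frac{Hx_{g,t}^\beta}W=\frac1\Lambda\Big(\frac{x_{g,t}}{1.05}\Big)^\beta.$$
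Set $u_{0,t}:=0$. Multiplying Eq. (1) by $M_*$ and using (P2) gives
$$1=y_{g,j}^\gamma+y_{g,j}\Big(\sum_t\ell_{t,j}u_{g,t}+b_{g,j}\Big).\tag{5}$$
For $(g,j)=(0,k+1)$, the first term is instead $(2y_{0,k+1})^\gamma$. In every case, the first term is the Lewis weight of the anchor. The term $b_{g,j}$ comes from the types $(g+1,t)$, whose squared entries in layer $g$ are at most $2/n_g$. Hence $b_{G,j}=0$, and for $g<G$,
$$0\le b_{g,j}\le\frac{10}{n_g}\sum_tS_{g+1,t}u_{g+1,t}.\tag{6}$$
In particular, $y\le1$ everywhere and $y_{0,k+1}\le1/2$. We establish three claims for $g\ge1$.

**Claim 1.** *We have $\sum_{t=1}^k\lambda_tu_{g,t}\le0.008$ and $\sum_{t=1}^{k+1}S_{g,t}u_{g,t}\le9n_g$.*

For $1\le t\le k$, the inequality $\mu_t\ge K\lambda_t$ gives
$$S_{g,t}-|\mathcal C_{g,t}|\mu_t\le n_g\lambda_t\le\tfrac18|\mathcal C_{g,t}|\mu_t.$$
For $t=k+1$, the left-hand side is zero. Thus, for $t\ge1$, at most one eighth of the layer-$g$ mass of a row of type $(g,t)$ lies outside $\mathcal C_{g,t}$.

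If $y_{g,t}\ge1/8$, then Eq. (5) gives $\mu_tu_{g,t}\le8$. Otherwise, (P1) gives $x_{g,t}\le1+\frac15(\frac18+\frac18)=1.05$, so $\mu_tu_{g,t}\le\mu_t/\Lambda\le1$. In both cases, $S_{g,t}u_{g,t}\le9|\mathcal C_{g,t}|$, and $\lambda_tu_{g,t}\le8/K$ for $t\le k$. Summing over $t$ proves the claim.

**Claim 2.** *If $y_{g-1,k+1}\le1/2$, then $\Lambda u_{g,0}\le0.01$ and $b_{g-1,j}\le0.1$ for every $j$.*

A row of type $(g,0)$ has mass at least $50/101$ on the low group of layer $g-1$. Hence $x_{g,0}\le1-\frac{25}{101}+\frac15<1$, and $\Lambda u_{g,0}\le1.05^{-\beta}\le0.01$. It follows that $S_{g,0}u_{g,0}\le n_g$. Claim 1 and Eq. (6) now give $b_{g-1,j}\le100n_g/n_{g-1}=0.1$.

**Claim 3.** *If $y_{g-1,k+2}^\gamma\ge1/2$, then $y_{g,k+1}\le1/2$.*

Since $\gamma>300$, the hypothesis gives $y_{g-1,k+2}\ge0.99$. Suppose that $y_{g,k+1}>1/2$. Then
$$x_{g,k+1}\ge\frac{100}{101}\cdot0.99+\frac1{10}\ge1.08.$$
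Since $\log(1.08/1.05)>1/40$, Eq. (2) gives $u_{g,k+1}\ge2$. But $\ell_{k+1,k+1}=1$, so the right-hand side of Eq. (5) exceeds $1$, a contradiction.

We now prove by induction on $g$ that $y_{g,k+1}\le1/2$ and $y_{g,k+2}^\gamma\ge1/2$. The first inequality is known for $g=0$, and follows from Claim 3 for $g\ge1$. If $g<G$, Claim 2 for layer $g+1$ then gives $b_{g,k+2}\le0.1$. If $g\ge1$, Claims 1 and 2 for layer $g$ give $\sum_t\ell_{t,k+2}u_{g,t}\le0.018$. In the excluded cases, the corresponding terms vanish. Eq. (5) therefore yields $y_{g,k+2}^\gamma\ge1-0.118>1/2$. □

### 4.5 Merging and splitting rows

Merging equal rows makes the matrix small, but it changes $A^\top A$, which the first query sees. We repair this by splitting the anchors.

**Lemma 4.8** (Compression)**.** *Let $A$ be a ladder matrix with $n$ columns, and let $m\ge2n^6$. There is a non-degenerate matrix $\widetilde A\in\mathbb R^{m\times n}$ with the following properties.*

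*(a) $\widetilde A^\top\widetilde A=n^4I$, and $\widetilde A$ contains a positive multiple of each anchor.*

*(b) If $\varphi$ is positively homogeneous of degree $p-2$, then the sum of $\varphi(a)aa^\top$ over all rows is the same for $A$ and $\widetilde A$.*

*Proof.* Replace the batches of type $(g,t)$ by one batch multiplied by $(5S_{g,t})^{1/p}$. Replace the anchor $a$ of column $h$ by the rows $\pi_1^{1/p}a,\dots,\pi_{R_h}^{1/p}a$, where $\pi$ is a positive probability vector that depends on $h$. Both operations preserve the sum in part (b), because $\varphi(a)aa^\top$ has degree $p$.

At most $2n^2$ ladder rows remain, so we can choose all $R_h\ge n^5$ to obtain exactly $m$ rows. Eq. (2) and $\gamma>300$ give $\frac65(5S_{g,t})^{1/\gamma}\le n$ and $1\le W^{1/\gamma}\le n/2$. The remaining ladder rows therefore have a diagonal Gram matrix with entries at most $2n^3$. Each original anchor has squared norm $\omega\in[1,n]$.

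The pieces of that anchor contribute $\omega\sum_l\pi_l^{1/\gamma}$ to one diagonal entry. By continuity in $\pi$, this contribution takes every value in $(\omega,\omega R_h^\theta]$. Since $\theta\ge4/5$, this interval contains $[n^4-2n^3,n^4]$. We can therefore make every diagonal entry equal to $n^4$. □

## 5 Exact phase balancing against deterministic algorithms

Subsection 5.1 describes the adversary's state, and Subsection 5.2 proves the lower bound. Subsections 5.3 and 5.4 develop the two tools used by the adversary, and Subsection 5.5 analyzes one move. The notation of Section 4 is no longer in use.

### 5.1 Adversary states

For a subspace $L\subseteq\mathbb R^m$, define its *concentration* by
$$\chi(L):=\sup_{0\ne f\in L}\frac{\|f\|_\infty}{\|f\|_1},\qquad\chi(\{0\}):=0.$$
For a vector $\omega$, let $\omega L:=\{\omega f:f\in L\}$. Let $LL'$ be the span of the products $ff'$ with $f\in L$ and $f'\in L'$. We use two elementary facts. First, for $\omega\ge0$ and scalars $0<a\le b$,
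$$a\omega\le\omega'\le b\omega\quad\Longrightarrow\quad\chi(\omega'L)\le\frac ba\,\chi(\omega L).\tag{7}$$
Second, let $\ell$ be a linear functional, and let $U$ be a linear map into $\mathbb R^m$ with the same domain. The Hahn–Banach theorem gives
$$|\ell(f)|\le\eta\|Uf\|_1\text{ for all }f\quad\Longrightarrow\quad\ell(\cdot)=\langle\xi,U\cdot\rangle\text{ for some }\|\xi\|_\infty\le\eta.\tag{8}$$

Fix $T\ge1$, let $c_0$ be the constant from Lemma 5.5, and put
$$k:=T+2,\qquad n:=2k,\qquad D:=2k^2,\qquad Q:=\max\{216,2/c_0\}\,kD.$$
The columns of the final matrix will be the real and imaginary parts of $z_1,\dots,z_k\in\mathbb C^m$.

**Definition 5.1** (Admissible state)**.** *A state at time $t$ consists of queries $v^1,\dots,v^t$, vectors $z_1,\dots,z_t$, a vector $\rho\in\mathbb R^m_{\ge0}$, and a nonempty set $J\subseteq[m]$ on which $\rho=1$. Let $\mathcal V$ be the span of the queries, and let $\mathcal X$ be the span of the real and imaginary parts of $z_1,\dots,z_t$. The state is admissible if*
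$$\chi(\rho\mathcal V)\le\frac1{Q|J|},\qquad\chi(\sqrt\rho\,\mathcal V\mathcal X)\le\frac1{Q|J|}.$$
*The state at time $0$ has $\rho=\mathbf 1$ and $J=[m]$, and is admissible.*

Row $i$ will have squared norm $(k-t)\rho_i$ in the columns that are not yet fixed. The set $J$ holds the remaining candidates for a large Lewis weight.

### 5.2 Main theorem

**Theorem 5.2** (Formal version of Theorem 1.3)**.** *There is an absolute constant $C_1$ with the following property. Let $p>2$, $T\ge1$, $n=2T+4$, and $m\ge n$. Suppose that a deterministic algorithm outputs a $\kappa$-approximation for every non-degenerate $A\in\mathbb R^{m\times n}$ within $T$ rounds. Then*
$$\kappa^2\ge m^{\theta^T}n^{-C_1p}.$$

*Proof.* We may assume that the algorithm makes exactly $T$ queries. Since $Q=O(n^3)$ and $\kappa\ge1$, we may also assume that $m^{\theta^T}\ge(2Q^2)^\gamma$. Put $N_{T+1}:=1$, and for $0\le t\le T$, put
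$$N_t:=\lceil m^{\theta^t}\rceil,\qquad\eta_t:=Q^2N_{t+1}/N_t.$$
The bounds $N_{t+1}\le2m^{\theta^{t+1}}$ and $N_t\ge m^{\theta^t}$, together with $\theta\gamma=\beta$, give
$$\eta_t\le2Q^2m^{-\theta^t/\gamma}\le1,\qquad N_t\eta_t^\gamma\le(2Q^2)^\gamma.\tag{9}$$

**The answers.** On receiving $v^{t+1}$, apply Lemma 5.6 with $\eta=\eta_t$ and $N=N_{t+1}$. This gives an admissible state at time $t+1$ with $|J|=N_{t+1}$. Write $\rho^s$ for the vector $\rho$ at time $s$. Let $X_s\in\mathbb R^{m\times2s}$ contain the real columns fixed by then, with rows $x_{s,i}^\top$. Put $V_s:=\mathrm{Diag}(v^s)$ and $c_s:=\langle v^s,\rho^s\rangle>0$. We answer query $s$ by
$$q_i(v^s)=x_{s,i}^\top(X_s^\top V_sX_s)^{-1}x_{s,i}+\frac{2(k-s)\rho^s_i}{c_s}.\tag{10}$$

To see that the inverse exists, fix $j>s\ge1$. By Lemma 5.6-(a),(b), we have $\langle v^s,|z_j|^2\rangle=c_s$ and $\sum_iv^s_iz_{j,i}^2=0$. Moreover, $z_j$ is $V_s$-orthogonal to all earlier columns. Therefore,
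$$X_j^\top V_sX_j=(X_s^\top V_sX_s)\oplus\frac{c_s}2I.\tag{11}$$
Since $X_1$ has rank two, the case $s=1$ shows that every $X_j$ has full column rank.

**The completions.** After the algorithm outputs $\widehat w$, apply Lemma 5.6 once more, with the dummy query $\mathbf 1$, $\eta=\eta_T$, and $N=1$. This gives a set $J^\circ$ of size at least $N_T/2$. For every $i_*\in J^\circ$, it also gives an admissible state at time $k-1$ with $J=\{i_*\}$.

Fix such a state, with vector $\rho$. Apply Lemma 5.5 with $L_1=\sqrt\rho\,\mathcal V\mathcal X$, $L_2=\rho\mathcal V$, and $L_3=L_4=\{0\}$. Put $z_k:=\sqrt\rho\,e^{\mathrm i\phi}$ and $A:=X_k$. Then Eq. (11) also holds for $j=k$. Telescoping Lemma 5.6-(a) gives $\sum_{j>s}|z_j|^2=(k-s)\rho^s$. In particular, every row has squared norm $k$. Thus, $A$ is non-degenerate, and Eq. (10) gives its true oracle answers. The algorithm outputs the same $\widehat w$ for every choice of $i_*$.

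**The Lewis weight of $i_*$.** Every other row left $J$ in some step from time $t$ to time $t+1$. By Lemma 5.6-(c), its final value of $\rho$ is at most $(1+\frac1{2k})^k\eta_t\le2\eta_t$. Choose a unit vector $x$, supported on the last two coordinates, with $a_{i_*}^\top x=1$. Eq. (9) gives
$$\|Ax\|_p^p\le\sum_i\rho_i^\gamma\le1+\sum_{t=0}^TN_t(2\eta_t)^\gamma\le n(4Q^2)^\gamma.$$
We now use the standard comparison between sensitivities and Lewis weights:
$$1\le(a_{i_*}^\top M_*a_{i_*})(x^\top M_*^{-1}x)=\sigma_{i_*}^{1/\gamma}\sum_i\sigma_i^\theta(a_i^\top x)^2\le\sigma_{i_*}^{1/\gamma}n^\theta\|Ax\|_p^2.$$
The first step is Cauchy–Schwarz, the second is Fact 3.2, and the third is Hölder's inequality with $\sum_i\sigma_i=n$. Hence $\sigma_{i_*}\ge(4nQ^2)^{-\gamma}$.

The output must be a $\kappa$-approximation for every completion. Therefore,
$$\kappa n\ge\sum_{i\in J^\circ}\widehat w_i\ge\frac{m^{\theta^T}}2\cdot\frac{(4nQ^2)^{-\gamma}}\kappa.$$
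Rearranging proves the theorem. □

**Corollary 5.3** (Deterministic round complexity)**.** *Let $\mathsf T(m,n,p)$ be the least number of rounds in which a deterministic algorithm can $2$-approximate the Lewis weights of all non-degenerate matrices with $m$ rows and at most $n$ columns.*

*(a) There is an absolute constant $C$ such that $\mathsf T(m,n,p)>p$ whenever $p\ge4$, $n\ge2p+4$, and $m\ge p^{Cp}$.*

*(b) Fix $p>2$. If $m\to\infty$ and $p\log\log m+4\le n\le(\log m)^{o(1)}$, then*
$$\mathsf T(m,n,p)=(1+o(1))\frac{\log\log m}{\log(1/\theta)}.$$

*Proof.* **Proof of part (a).** Apply Theorem 5.2 with $T=\lfloor p\rfloor$. For $p\ge4$, we have $\theta^T\ge1/16$ and $2T+4\le p^2$. Hence $\kappa^2\ge m^{1/16}p^{-2C_1p}>4$ when $C$ is large.

**Proof of part (b).** Fix $0<\delta<1$, and let $T:=\lfloor(1-\delta)\log\log m/\log(1/\theta)\rfloor$. Since $\log(1/\theta)\ge2/p$, we have $2T+4\le n$. Moreover, $\theta^T\log m\ge(\log m)^\delta$. Theorem 5.2 shows that $T$ rounds do not suffice for large $m$.

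For the upper bound, start at $w^0:=(n/m)\mathbf 1$, where $n$ now denotes the actual number of columns. Iterate $w^{t+1}:=(w^t)^\theta q((w^t)^\theta)$. By [Pad26, Lemma 2.1], the divergence $\sum_i\sigma_i\log(\sigma_i/w_i^t)$ contracts by the factor $\theta$ in each round. Its initial value is at most $n\log m$. Hence
$$\|M_*^{1/2}A^\top\mathrm{Diag}(w^t)^\theta AM_*^{1/2}-I\|_{\mathrm{op}}\le\sum_i|(w_i^t)^\theta-\sigma_i^\theta|\,\sigma_i^{1-\theta}\le\|w^t-\sigma\|_1\le n\sqrt{2\theta^t\log m}.$$
The first step uses Fact 3.2, the second uses $|x^\theta-1|\le|x-1|$, and the third is Pinsker's inequality. Once the last quantity is at most $1/(2p)$, the vector $q((w^t)^\theta)^\gamma$ is a $2$-approximation. This takes at most $2+\log(8n^2p^2\log m)/\log(1/\theta)$ rounds. □

### 5.3 Removing dominant rows

The following lemma is an $\ell_1$ variant of the reweighting lemma of Cohen, Lee, Musco, Musco, Peng, and Sidford [CLM+15]. It handles several subspaces at once and needs no bound on the range of their entries.

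**Lemma 5.4** (Flattening)**.** *Let $L_1,L_2,L_3\subseteq\mathbb R^m$ have dimension at most $D$. Let $e_1,e_2,e_3,\delta>0$ and $\rho\in\mathbb R^m_{\ge0}$. There is a vector $0\le\widetilde\rho\le\rho$ that differs from $\rho$ in at most $3D/\delta$ coordinates and satisfies $\chi(\widetilde\rho^{\,e_j}L_j)\le\delta$ for $j=1,2,3$.*

*Proof.* We may ignore zero subspaces. Fix $\lambda>0$. For $0\le r\le\rho$, define
$$\|f\|_{j,r}:=\sum_i(r_i^{e_j}+\lambda)|f_i|,\qquad s_{ij}(r):=\max_{0\ne f\in L_j}\frac{r_i^{e_j}|f_i|}{\|f\|_{j,r}}.$$
The function $s_{ij}$ is continuous, and it is nonincreasing in every coordinate other than $r_i$.

Take an Auerbach basis $(f^l)$ of $L_j$ for the norm $\|\cdot\|_{j,r}$. Its vectors and its coordinate functionals all have norm one. Hence $s_{ij}(r)\le\sum_lr_i^{e_j}|f_i^l|$, and so $\sum_is_{ij}(r)\le D$.

The set of $r$ with $s_{ij}(r)\le\delta$ for all $i,j$ is compact and contains $0$. Choose a point of this set that maximizes $\sum_ir_i$. If $r_i<\rho_i$, then $s_{ij}(r)=\delta$ for some $j$, since otherwise we could increase $r_i$. There are at most $3D/\delta$ such indices.

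Finally, let $\lambda\to0$ along a sequence on which this index set is fixed and $r$ converges. The inequalities $r_i^{e_j}|f_i|\le\delta\|f\|_{j,r}$ pass to the limit. □

### 5.4 Choosing the phases

When no row dominates, random phases nearly satisfy our constraints, and Newton's method makes them exact. In a similar spirit, Barvinok and Rudelson [BR22] give conditions under which the semidefinite relaxation of a system of quadratic equations yields an exact solution.

**Lemma 5.5** (Exact phase balancing)**.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $L_1,\dots,L_4\subseteq\mathbb R^m$ have dimension at most $D$ and concentration at most $c_0/D$. Then some $\phi\in\mathbb R^m$ satisfies both statements below.*

*(a) $\sum_ig_ie^{\mathrm i\phi_i}=0$ for all $g\in L_1$, and $\sum_ih_ie^{2\mathrm i\phi_i}=0$ for all $h\in L_2$.*

*(b) $\chi(L_3+(\cos\phi)L_4+(\sin\phi)L_4)\le6\max\{\chi(L_3),\chi(L_4)\}$.*

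*Proof.* Write $L^{\mathbb C}:=L+\mathrm iL$. The bound $\|g\|_\infty\le\chi(L)\|g\|_1$ extends to $L^{\mathbb C}$: rotate $g$ so that its largest entry is real, and take the real part. Consider the real vector spaces
$$\mathcal E:=\{0\}\times L_1^{\mathbb C}\times L_2^{\mathbb C},\qquad\mathcal E':=L_3\times L_4^{\mathbb C}\times\{0\}.$$
Each has dimension at most $4D$. For $F=(f,g,h)$ in either space, put
$$F_i(x):=f_i+\mathrm{Re}(g_ie^{\mathrm ix}+h_ie^{2\mathrm ix}),\qquad b_i:=|f_i|+|g_i|+|h_i|,\qquad\|F\|:=\sum_ib_i.$$
Then $|F_i|\le b_i$, $|F_i'|\le2b_i$, and $|F_i''|\le4b_i$.

Choose the phases independently and uniformly. The mean of $|F_i|$ bounds the modulus of every Fourier coefficient, so
$$\mathbb E|F_i(\phi_i)|\ge\max\{|f_i|,|g_i|/2,|h_i|/2\}\ge b_i/5.$$
Let $\delta:=1/1600$. If $\|F\|=1$, then $\sum_ib_i^2\le c_0/D$. By Hoeffding's inequality, each of the sums $\sum_iF_i(\phi_i)$ and $\sum_i|F_i(\phi_i)|$ deviates from its mean by more than $\delta/2$ with probability at most $2\exp(-\delta^2D/(8c_0))$.

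These deviations are $2$-Lipschitz in $F$, and each unit sphere has a $(\delta/4)$-net of size at most $(12/\delta)^{4D}$. For small $c_0$, a union bound gives a point $\phi^0$ at which both deviations are at most $\delta\|F\|$ for all $F\in\mathcal E\cup\mathcal E'$. Consequently, whenever $\|\phi-\phi^0\|_\infty\le1/100$,
$$\sum_i|F_i(\phi_i)|\ge\Big(\frac15-\delta-\frac2{100}\Big)\|F\|\ge\frac{\|F\|}6.\tag{12}$$

**Proof of part (a).** Let $R(\phi)$ be the maximum of $|\sum_iF_i(\phi_i)|$ over $F\in\mathcal E$ with $\|F\|\le1$. These sums have mean zero under uniform phases, so $R(\phi^0)\le\delta$.

Differentiation sends $(0,g,h)$ to $(0,\mathrm ig,2\mathrm ih)$. It preserves $\mathcal E$ and does not decrease the norm. For $\|\phi-\phi^0\|_\infty\le1/100$, Eq. (12) therefore gives
$$\Big|\sum_iF_i(\phi_i)\Big|\le6R(\phi)\sum_i|F_i'(\phi_i)|\qquad(F\in\mathcal E).$$
By Eq. (8), there is a vector $\xi$ with $\|\xi\|_\infty\le6R(\phi)$ such that $\sum_i(F_i(\phi_i)+\xi_iF_i'(\phi_i))=0$ for all $F\in\mathcal E$. If $R(\phi)\le\delta$, Taylor's theorem gives
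$$R(\phi+\xi)\le2\|\xi\|_\infty^2\le72R(\phi)^2\le R(\phi)/2.$$
Iterate this step from $\phi^0$. The total displacement is at most $12\delta<1/100$, so every step is valid. The iterates converge to a point $\phi$ with $R(\phi)=0$, which proves part (a).

**Proof of part (b).** Every vector in the stated space has the form $(F_i(\phi_i))_i$ for some $F\in\mathcal E'$. Its $\ell_\infty$ norm is at most $\max\{\chi(L_3),\chi(L_4)\}\|F\|$. By Eq. (12), its $\ell_1$ norm is at least $\|F\|/6$. □

### 5.5 One move of the adversary

We now combine the two tools. Most rows of $J$ move almost all of their remaining mass into the new pair of columns, without changing any earlier answer.

**Lemma 5.6** (Adversary step)**.** *Consider an admissible state at time $t\le k-2$ and a new query $v^{t+1}$. Let $0<\eta\le1$, and let $N\ge1$ be an integer with $|J|\ge Q^2N/\eta$. There is a set $J^\circ\subseteq J$ of size at least $|J|/2$ with the following property. For every $J'\subseteq J^\circ$ of size $N$, there are $z=z_{t+1}$ and $\rho'$ that, together with $J'$, give an admissible state at time $t+1$ and satisfy:*

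*(a) $(k-t)\rho=|z|^2+(k-t-1)\rho'$.*

*(b) For all $v\in\mathcal V$ and $x\in\mathcal X$, we have $\langle v,\rho'\rangle=\langle v,\rho\rangle$, $\sum_iv_iz_i^2=0$, and $\sum_iv_ix_iz_i=0$.*

*(c) $\rho'\le(1+\frac1{2k})\rho$ everywhere, and $\rho'\le\eta$ on $J\setminus J'$.*

*If $t=0$, the real and imaginary parts of $z$ are linearly independent.*

*Proof.* Put $\mathcal V':=\mathcal V+\mathbb Rv^{t+1}$, $\epsilon':=1/(QN)$, and $\delta:=\eta\epsilon'/(36k)$. Every subspace to which we apply Lemmas 5.4 and 5.5 has dimension at most $D$.

**Choosing $\rho'$.** Lower $\rho$ from $1$ to $\eta$ on $J$, and apply Lemma 5.4 to the result. We obtain a vector $\widetilde\rho$ for which the three spaces
$$\widetilde\rho\,\mathcal V',\qquad\sqrt{\widetilde\rho}\,\mathcal V'\mathcal X,\qquad\sqrt{\widetilde\rho}\sqrt\rho\,\mathcal V'\tag{13}$$
have concentration at most $\delta$. The set $S$ of coordinates changed by that lemma satisfies
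$$|S|\le3D/\delta=108kDQN/\eta\le|J|/2.$$
Let $J^\circ:=J\setminus S$. Given $J'$, raise $\widetilde\rho$ from $\eta$ back to $1$ on $J'$, and call the result $\widehat\rho$. Then $0\le\widehat\rho\le\rho$, and $\widehat\rho=\rho$ outside $B:=J\cup S$.

Since $|B|\le2|J|$, admissibility shows that $B$ carries at most a $2/Q$ fraction of $\|\rho v\|_1$ for every $v\in\mathcal V$. Hence
$$|\langle v,\rho-\widehat\rho\rangle|\le\sum_{i\in B}\rho_i|v_i|\le\frac1{2k}\sum_{i\notin B}\rho_i|v_i|.$$
By Eq. (8), there is a vector $\xi$, supported outside $B$ and with $\|\xi\|_\infty\le1/(2k)$, such that $\rho':=\widehat\rho+\xi\rho$ satisfies the first identity in part (b). Part (c) holds by construction, and $\rho'=1$ on $J'$.

We also have $\widetilde\rho/2\le\rho'\le3\widetilde\rho/(2\eta)$. By Eq. (7), the spaces in Eq. (13), with $\rho'$ in place of $\widetilde\rho$, have concentration at most $3\delta/\eta=\epsilon'/(12k)$. This proves the first admissibility condition.

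**Choosing $z$.** Define $\alpha\ge0$ by $\alpha^2:=\rho+(k-t-1)(\rho-\rho')$. Part (c) and $\rho'\ge0$ give $\rho/2\le\alpha^2\le k\rho$. Set
$$L_1:=\alpha\mathcal V\mathcal X,\qquad L_2:=\alpha^2\mathcal V,\qquad L_3:=\sqrt{\rho'}\,\mathcal V'\mathcal X,\qquad L_4:=\sqrt{\rho'}\,\alpha\mathcal V'.$$
If $t=0$, use $L_2:=\mathbb R\alpha^2$ instead; its concentration is at most $2k/m\le2k/Q$. By Eq. (7),
$$\chi(L_1),\chi(L_2)\le2k/Q,\qquad\chi(L_3),\chi(L_4)\le\epsilon'/6.$$
All four numbers are at most $c_0/D$. Take $\phi$ from Lemma 5.5, and put $z:=\alpha e^{\mathrm i\phi}$.

Part (a) holds by the definition of $\alpha$. Lemma 5.5-(a) gives the remaining identities in part (b). If $t=0$, it gives $\sum_iz_i^2=0$ with $z\ne0$, so the real and imaginary parts of $z$ are orthogonal and nonzero.

Finally, let $\mathcal X'$ be the span of the columns fixed at time $t+1$. Then
$$\sqrt{\rho'}\,\mathcal V'\mathcal X'=L_3+(\cos\phi)L_4+(\sin\phi)L_4.$$
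By Lemma 5.5-(b), this space has concentration at most $\epsilon'$. This is the second admissibility condition. □
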